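# Solving Five-Point Sylvester-like Variational Inequality Problems with Piecewise Analytic Data in Nearly O(m+n) Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the linear matrix equation complementarity problem (LMECP) of Zheng [17],

$$X\ge 0,\qquad W=AX+XB-F\ge 0,\qquad \langle X,W\rangle=0, \tag{1}$$

with $A\in\mathbf R^{m\times m}$, $B\in\mathbf R^{n\times n}$ and $F,X\in\mathbf R^{m\times n}$. We also treat its implicit Euler counterpart: $X^0=0$ and, for $k=1,\dots,T$,

$$X^k\ge0,\qquad W^k=\sigma(X^k-X^{k-1})+AX^k+X^kB-F\ge0,\qquad \langle X^k,W^k\rangle=0, \tag{2}$$

where $0\le\sigma\le1$. Problem (1) is the case $\sigma=0$, $T=1$. Put $N=\max(m,n)+1$.

Let $A$ and $B$ be three-point discretizations of uniformly elliptic operators, not necessarily symmetric, and let $F$ be piecewise analytic. We prove that the whole solution of (1) can be computed to entrywise accuracy $\varepsilon$, in a block low-rank format, with

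$$N\log^{O(1)}(N/\varepsilon)$$

arithmetic operations. For $m=n$ this is about the square root of the number of unknowns, and it is optimal up to logarithms. On a fixed time interval, all $T$ steps of (2) cost $NT\log^{O(1)}(NT/\varepsilon)$. Nothing is assumed about the free boundary, and $F$ may vanish or change sign. These statements are Theorem 3. They follow from Theorems 1 and 2, which treat a larger class of data.

Problems (1) and (2) are finite difference forms of elliptic and parabolic obstacle problems on a rectangle, with $X$ the gap between the solution and the obstacle. Vectorization turns (1) into a complementarity problem with the matrix $\mathcal A=I_n\otimes A+B^\top\otimes I_m$. The storage and work needed for its $mn$ unknowns motivate the matrix formulation in [17]. However, the projection and alternating direction implicit (ADI) methods of [11, 17] still update all $mn$ entries. The same is true of Tai's multilevel method [15] and of the algorithm of Chen, Peng and Wang [8], which runs in time nearly linear in $mn$.

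For *linear* equations one can do much better, by factored ADI [5, 14] or by reduction to boundaries [10]. Massei, Robol and Kressner [12] introduced the adaptive block low-rank format that we use, together with a Sylvester solver for it. For American options, Ahmad et al. [1] avoid visiting the whole space-time grid when there is one asset and a single monotone exercise boundary. Tensor formats for several assets are used in [3], with costs governed by the tensor ranks. We know of no earlier $o(mn)$ bound for (1) in the above class at arbitrary accuracy.

Our method locates the free boundary and compresses the solution at the same time. It uses three known ideas:

- Caffarelli's measure estimate for free boundaries [7], of which Lemma 2 is a discrete space-time version with rough coefficients;
- the localization of contact sets from maximum norm error bounds [13];
- Tai's interpolation by local minima [15].

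We make two assumptions, with a fixed constant $K\ge3$.

**Assumption 1.** With $x_0=x_{m+1}=0$,

$$(Ax)_i=\frac{a_i(x_i-x_{i-1})+a_{i+1}(x_i-x_{i+1})}{\mu_i}+\kappa_ix_i,\qquad K^{-1}\le a_i,\mu_i\le K,\quad 0\le\kappa_i\le \frac K{N^2}.$$

The matrix $B^\top$ has the same form, with coefficients $b_j,\nu_j,\kappa'_j$.

This covers $h^2$ times the upwind or central discretization of $-\alpha u''+\beta u'+\kappa u$ for small $h\asymp1/N$, whenever $\alpha>0$, $\kappa\ge0$ and $\alpha,1/\alpha,\beta,\kappa$ are bounded. Indeed, the two off-diagonal coefficients of a row have ratio $1+O(h)$, and this ratio defines $a_{i+1}/a_i$.

We regard matrices as functions on $\Omega=\{1,\dots,m\}\times\{1,\dots,n\}$, extended by zero to $\mathbf Z^2$. Let $\mathrm{TV}(F;R)$ be the sum of $|F(p)-F(q)|$ over neighbouring nodes of $R$.

**Assumption 2.** We have $\|F\|_{\max}\le1$, and we are given a partition of $\Omega$ into rectangles $R=\mathcal I\times\mathcal J$, called *blocks*. On each block $F$ is given in factored form with rank at most $\rho$, where $\rho\ge1$. Either $F\ge0$ on the block, or the block is *negative*, meaning that $\gamma\le-F\le K\gamma$ there for a given $\gamma=\gamma_R>0$. The *length* of the partition is

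$$\Lambda=\sum_R(|\mathcal I|+|\mathcal J|)+\sum_{R\text{ negative}}\mathrm{TV}(F;R)/\gamma_R .$$

We count exact arithmetic operations, comparisons and square roots. Constants $c,C$ and those in $O(\cdot)$ depend only on $K$. For $0<\varepsilon<1$ denote

$$L=\lceil\log_2N\rceil+1,\qquad E=\log_2(2NT/\varepsilon).$$

**First, we derive local estimates for the solution.** We may assume $\kappa=\kappa'=0$. To see this, define $h_0=h_1=1$ and

$$a_{i+1}(h_{i+1}-h_i)=a_i(h_i-h_{i-1})+\mu_i\kappa_ih_i.$$

Then $0\le h_{i+1}-h_i\le K^3h_i/N$, so $1\le h_i\le C$. The matrix $\operatorname{diag}(h)^{-1}A\operatorname{diag}(h)$ has coefficients $a_ih_{i-1}h_i$ and $\mu_ih_i^2$, and no zero-order term. Treat $B^\top$ likewise. The corresponding row and column scaling of $X$ and $F$ preserves complementarity and ranks, and changes $K$, $\Lambda$ and errors by bounded factors.

Extend the coefficients by 1 to all indices, and write $\mathcal AX=AX+XB$. With $\pi_{ij}=\mu_i\nu_j$, the operator $\pi\mathcal A$ is a graph Laplacian with conductances in $[K^{-2},K^2]$. Thus $\mathcal A$ is self-adjoint in the $\pi$-weighted inner product, whose norm we denote by $\|\cdot\|_\pi$. On $\Omega$ it obeys the maximum principle:

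$$\text{if }(\sigma+\mathcal A)e\le0\text{ wherever }e>0,\text{ then }e\le0. \tag{3}$$

Summing the one-dimensional equations twice gives, for every node $p$, a function $\Psi_p$ with

$$\mathcal A\Psi_p=-1,\qquad |q-p|^2/(4K^2)\le\Psi_p(q)\le K^2|q-p|^2/4 .$$

Hence the principal submatrix $\mathcal A_D$ on a set $D$ of diameter $O(r)$ satisfies

$$\mathcal A_D^{-1}\mathbf 1\le Cr^2,\qquad \lambda_{\min}(\mathcal A_D)\ge c/r^2. \tag{4}$$

The same holds for principal submatrices of $A$ and $B^\top$.

Set $X^k=0$ for $k\le0$. Induction with (3) shows that $X^k\ge X^{k-1}$. It also shows that a change of size $\tau$ in $F$ changes each $X^k$ entrywise by at most

$$\tau\mathcal A^{-1}\mathbf 1\le CN^2\tau. \tag{5}$$

In particular $X^k\le CN^2$. At a zero of $X^k$ we have $X^{k-1}=0$ and $\mathcal AX^k\le0$. Therefore $0\le W^k\le\max(-F,0)$ everywhere, and on a negative block

$$\mathcal AX^k\le-\gamma\,\mathbf 1_{\{X^k>0\}},\qquad \sigma(X^k-X^{k-1})+\mathcal AX^k\ge-K\gamma . \tag{6}$$

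For an integer $s\ge0$, let $D(p,s)$ be the square of nodes $q$ with $|q-p|_\infty\le s$. We use three standard facts, valid for $s\ge1$.

- **(F1)** If $v\ge0$ on $D(p,s)$ and $\mathcal Av\le0$ in its interior, then $v(p)\le Cs^{-2}\sum_{D(p,s)}v$.
- **(F2)** If $D$ is the interior of $D(p,4s)$, then $(e^{-t\mathcal A_D})_{qq'}\ge c/s^2$ for $q,q'\in D(p,2s)$ and $s^2/4\le t\le2s^2$.
- **(F3)** For every $v$, $(\operatorname{osc}_{D(p,s)}v)^2\le C\log(2+s)\sum(\nabla v)^2$, where the sum is over the edges of $D(p,s)$.

The first two are the mean value inequality and the near-diagonal heat kernel bound for uniformly elliptic conductances [2, 4, 9]. The weight $\pi$ is accommodated by adding loops and rescaling time. The third is the discrete Sobolev inequality in the plane [6].

**Lemma 1.** *There are constants $0<c_0\le1\le C_0$ such that the following hold in every negative block $R$.*

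*(a) Let $D\subset R$ be a square, and let $p\in D$ have distance at least $s\ge1$ from $\partial D$. If $X^k(p)>0$, then $\max_{\partial D}X^k\ge c_0\gamma s^2$.*

*(b) If $s\ge1$, $D(p,4s)\subset R$ and $j=\lfloor\sigma s^2\rfloor$, then*

$$\max_{D(p,s)}X^{k-j}\le C_0\Big(\min_{D(p,s)}X^k+\gamma s^2\Big).$$

*Proof.* (a) The function $e=X^k-\gamma\Psi_p$ is positive at $p$. By (6), $\mathcal Ae\le0$ on the set of interior nodes of $D$ where $X^k>0$. So $e$ is positive at some outside neighbour $q$ of this set. Then $X^k(q)>\gamma\Psi_p(q)\ge0$, which forces $q\in\partial D$ and proves the claim.

(b) Let $D$ be the interior of $D(p,4s)$. Dropping the nonnegative boundary values in (6) gives $(\sigma+\mathcal A_D)X^i\ge\sigma X^{i-1}-K\gamma$ on $D$, for every $i\le T$. If $j\ge1$, iteration yields

$$X^k\ge(I+\mathcal A_D/\sigma)^{-j}X^{k-j}-K\gamma s^2 .$$

The matrix on the right is the average of $e^{-t\mathcal A_D}$ over a gamma distribution with shape $j$ and mean $j/\sigma\in[s^2/2,s^2]$. This distribution gives mass at least $c$ to $[s^2/4,2s^2]$.

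If $j=0$, apply $\int_0^{s^2}e^{-t(\sigma+\mathcal A_D)}dt$ to $(\sigma+\mathcal A_D)X^k\ge-K\gamma$. This gives $X^k\ge e^{-1}e^{-s^2\mathcal A_D}X^k-K\gamma s^2$.

In both cases (F2) and then (F1) give, for $q\in D(p,s)$,

$$X^k(q)+K\gamma s^2\ge cs^{-2}\sum_{D(p,2s)}X^{k-j}\ge c\max_{D(p,s)}X^{k-j}.\qquad\square$$

**Next, we bound the size of the region where contact is hard to decide.** A *dyadic square* is a closed square of side $r=2^l$, $l\ge0$, with corners in $r\mathbf Z^2$. We write $\lambda Q$ for the concentric dilation of $Q$ by $\lambda$. Call $Q$ *regular* if $r\ge2$ and all nodes of $64Q$ lie in one block. Call it *negative* if, in addition, that block is negative. Both properties pass to dyadic subsquares of side at least 2. For negative $Q$ put

$$\Lambda(Q)=r+\mathrm{TV}(F;11Q)/\gamma .$$

The *size* $|\mathcal P|$ of a family $\mathcal P$ of squares is the sum of their side lengths.

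Let $\mathcal P_0$ be the tiling of $[0,m+1]\times[0,n+1]$ by the maximal regular squares and the remaining unit squares. A tile of side $r$ that meets a block lies within distance $Cr$ of the boundary of that block, because its parent is not regular. Each block therefore meets at most $C(|\mathcal I|+|\mathcal J|)/r$ such tiles. The squares $11Q$ of a given side have bounded overlap. Hence

$$|\mathcal P_0|+\sum_{Q\in\mathcal P_0\text{ negative}}\Lambda(Q)\le C\Lambda L. \tag{7}$$

**Lemma 2.** *Fix $M>0$. Let $P$ be a negative square of side $s$, let $0\le k_0<k_1\le T$, and suppose $X^{k_1}\le M\gamma s^2$ on $16P$. For $2\le r\le s$, let $n_r$ count the pairs $(Q,k)$, with $Q\subset P$ dyadic of side $r$ and $k_0<k\le k_1$, such that*

$$X^k\le M\gamma r^2\text{ on }16Q,\qquad X^k\not\equiv0\text{ on }3Q .$$

*Then $rn_r\le C_M(k_1-k_0+\sigma s^2)\Lambda(P)$.*

*Proof.* Scale so that $\gamma=1$, and let constants depend on $M$. Define the fluxes

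$$z^k_{ij}=a_{i+1}(X^k_{i+1,j}-X^k_{ij}),\qquad \bar z^k_{ij}=b_{j+1}(X^k_{i,j+1}-X^k_{ij}).$$

They satisfy

$$-\pi_{ij}(\mathcal AX^k)_{ij}=\nu_j(z^k_{ij}-z^k_{i-1,j})+\mu_i(\bar z^k_{ij}-\bar z^k_{i,j-1}). \tag{8}$$

Testing $\mathcal AX^k\le0$ against $\pi X^k$ times a squared cutoff gives Caccioppoli's inequality. For a counted pair it reads

$$\sum_{11Q}\big((z^k)^2+(\bar z^k)^2\big)\le Cr^{-2}\sum_{16Q}(X^k)^2\le Cr^4. \tag{9}$$

The same argument on $P$, followed by Cauchy–Schwarz, gives $\sum_{11P}(|z^k|+|\bar z^k|)\le Cs^3$ for all $k\le k_1$.

Let $\varphi$ be truncation to $[-t,t]$, where $t$ is chosen below, and let $\Phi(x)=\int_0^x\varphi$. We estimate the edge function

$$\mathsf e^k=(\nabla\varphi(z^k))^2+(\nabla\varphi(\bar z^k))^2$$

from both sides.

*Upper bound.* Take the forward difference $\partial_1$ in $i$ of the definition of $W^k$, and multiply by $\nu_j$. This gives

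$$\sigma\frac{\nu_j}{a_{i+1}}(z^k-z^{k-1})+\mathcal Mz^k=\nu_j\,\partial_1(F+W^k). \tag{10}$$

Here $(\mathcal Mz)(p)=\sum_{q\sim p}\omega_{pq}(z(p)-z(q))$. The conductance $\omega$ is $\nu_j/\mu_{i+1}$ on the edge from $(i,j)$ to $(i+1,j)$, and $b_{j+1}/a_{i+1}$ on the edge from $(i,j)$ to $(i,j+1)$.

Complementarity gives $\varphi(z^k)\,\partial_1W^k\le0$. Since $\Phi$ is convex with a 1-Lipschitz derivative,

$$\varphi(x)(x-y)\ge\Phi(x)-\Phi(y)+\tfrac12(\varphi(x)-\varphi(y))^2 .$$

Multiplying (10) by $\varphi(z^k)$ therefore yields, at the node $p=(i,j)$,

$$\sigma\frac{\nu_j}{a_{i+1}}\big(\Phi(z^k)-\Phi(z^{k-1})\big)+\mathcal M\Phi(z^k)+\frac12\sum_{q\sim p}\omega_{pq}\big(\nabla_{pq}\varphi(z^k)\big)^2\le Kt|\partial_1F| . \tag{11}$$

Choose a cutoff

$$\chi(i,j)=\chi_1\Big(\sum_{1\le l\le i}\mu_l\Big)\,\chi_2\Big(\sum_{1\le l\le j}b_l^{-1}\Big)\in[0,1]$$

that equals 1 on $9P$, vanishes off the interior of $11P$, and has $|\chi_1''|,|\chi_2''|\le C/s^2$. In these coordinates $\mathcal M\chi$ is a bounded combination of differences of consecutive difference quotients of $\chi_1$ and $\chi_2$. Thus $|\mathcal M\chi|\le C/s^2$.

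Multiply (11) by $\chi$, sum over nodes and steps, and move $\mathcal M$ onto $\chi$. The first term telescopes, and $0\le\Phi(x)\le t|x|$. Arguing likewise for $\bar z$, we obtain

$$\sum_{k_0<k\le k_1}\ \sum_{\text{edges of }9P}\mathsf e^k\le Ct\big[\sigma s^3+(k_1-k_0)\big(s+\mathrm{TV}(F;11P)\big)\big]. \tag{12}$$

*Lower bound.* Let $(Q,k)$ be a counted pair. Lemma 1(a) gives a node $p\in5Q$ with $X^k(p)\ge c_0r^2$. By (F1) on $D(p,r)$ and the bound $X^k\le Mr^2$, at least $cr^2$ nodes of $7Q$ have $X^k>0$.

Take $\zeta\in[0,1]$ equal to 1 on $7Q$, zero off the interior of $9Q$, with $|\nabla\zeta|\le1/r$. By (6), the sum of (8) against $\zeta$ is at least $cr^2$. Replace $z^k,\bar z^k$ in this sum by their truncations. By summation by parts, (9) and $|x-\varphi(x)|\le x^2/t$, the sum changes by at most $Cr^3/t$.

Take $t=C'r$ with $C'$ large. Then $\sum_{9Q}(\mathsf e^k)^{1/2}\ge cr^2$, and Cauchy–Schwarz gives $\sum_{9Q}\mathsf e^k\ge cr^2$. The squares $9Q\subset9P$ have bounded overlap, so the left side of (12) is at least $cr^2n_r$. $\square$

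Fix $M=C_0+c_0$. For a negative square $Q$ of side $r$, let $k(Q)$ be the largest $k\in\{0,\dots,T\}$ with $\min_QX^k\le M\gamma r^2$. Call $Q$ *critical at step $k$*, for $1\le k\le T$, if

$$X^k\not\equiv0\text{ on }3Q\qquad\text{and}\qquad k\le k(Q)+\sigma r^2 .$$

By monotonicity, the steps at which $Q$ is critical form an interval. Let $\mathcal C_k$ be the family of squares of all sides that are critical at step $k$.

**Lemma 3.** $\ \sum_{k=1}^T|\mathcal C_k|\le C\Lambda L^2(T+\sigma N^2)$.

*Proof.* Fix a negative tile $Q_0\in\mathcal P_0$ of side $\ell$, and fix $r$. By (7), it suffices to show that $r$ times the number of critical pairs $(Q,k)$, with $Q\subset Q_0$ of side $r$, is at most $C(T+\sigma\ell^2)\Lambda(Q_0)$.

For a negative square $P$ of side $s$, put $k'(P)=k(P)-\lfloor64\sigma s^2\rfloor$. Lemma 1(b) with radius $8s$ shows that

$$X^k\le C_0(M+64)\gamma s^2\quad\text{on }16P\quad\text{for }k\le k'(P). \tag{13}$$

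Each $Q$ has at most $65\sigma r^2$ critical steps after $k'(Q)$. These contribute at most $r(\ell/r)^2\,65\sigma r^2\le65\sigma\ell^3$.

Assign every other critical pair to the largest dyadic $P$ with $Q\subset P\subset Q_0$ and $k\le k'(P)$. By (13), Lemma 2 applies to the pairs assigned to $P$. For $P=Q_0$ it gives the required bound.

If $P\ne Q_0$, its parent $\hat P$ satisfies $k(\hat P)\ge k(P)$. Therefore

$$k(P)-\lfloor256\sigma s^2\rfloor\le k'(\hat P)<k\le k'(P).$$

This interval has at most $256\sigma s^2$ steps, so $P$ contributes at most $C\sigma s^2\Lambda(P)$. The sum of $\Lambda(P)$ over all $P\subset Q_0$ of side $s$ is at most $C(\ell/s)\Lambda(Q_0)$. Summing over dyadic $s\le\ell$ gives $C\sigma\ell^2\Lambda(Q_0)$. $\square$

**We now turn an error bound into a smaller complementarity problem.** The constant $\theta\in(0,1]$ below is fixed in Lemma 4.

---

**Algorithm 1** Refinement at step $k$

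1. Input $\delta>0$ and approximations $\tilde X^i$, $i\le k$, with entrywise errors at most $\delta$. Start from $\mathcal P_0$.
2. **for** each unlabelled negative square $Q$ of the current tiling, with side $r$ and centre $p$, **do**
3. &emsp;**if** $\tilde X^k+\delta<c_0\gamma r^2$ on $\partial(3Q)$, label $Q$ *contact*;
4. &emsp;**else if** $\tilde X^{k-\lfloor\sigma r^2\rfloor}(p)-\delta>C_0\gamma r^2$, label $Q$ *free*;
5. &emsp;**else if** $\gamma r^2\le\theta\delta$, label $Q$ *small*;
6. &emsp;**else** split $Q$ into its four children.
7. **end for**

---

By Lemma 1, $X^k=0$ on contact squares and $X^k>0$ on free squares.

If $Q$ is split and $c_0\gamma r^2>2\delta$, the failure of the tests in lines 3 and 4 shows that $Q\in\mathcal C_k$. Every other split square has $\theta\delta<\gamma r^2\le2\delta/c_0$, so it lies a bounded number of generations below a critical square or a tile of $\mathcal P_0$. The squares examined therefore have total size at most

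$$C(\Lambda L+|\mathcal C_k|), \tag{14}$$

whatever the value of $\delta$.

Let $\mathcal P$ be the resulting tiling, or any dyadic refinement of it with inherited labels. Its squares are called *cells*. Its *skeleton* $S$ consists of the nodes of $\Omega$ on cell boundaries, so $S$ has at most $4|\mathcal P|$ nodes. Let $G=0$ at the interior nodes of contact cells, and $G=F+\sigma X^{k-1}$ elsewhere. The *reduced problem* is

$$(\sigma+\mathcal A)V=G\ \text{ off }S,\qquad \min\{V,\ (\sigma+\mathcal A)V-G\}=0\ \text{ on }S. \tag{15}$$

Put $\mathcal E(V)=\langle(\sigma+\mathcal A)V,V\rangle_\pi$. The unique solution of (15) minimizes $\frac12\mathcal E(V)-\langle G,V\rangle_\pi$ subject to $V\ge0$ on $S$.

**Lemma 4.** *If $\theta$ is a sufficiently small constant, then $0\le X^k-V\le\delta/4$. If no cell is small, then $V=X^k$.*

*Proof.* The residual $\hat W=(\sigma+\mathcal A)X^k-G$ vanishes inside contact cells and equals $W^k$ elsewhere. It is nonnegative, and off $S$ it can be nonzero only inside small cells. This proves the second claim. With (3), it also proves $V\le X^k$.

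Put $e=X^k-V-C_1\theta\delta$, where $C_1\ge K$. Consider a small cell with $\sigma r^2<1$ inside which $\hat W\not\equiv0$. It contains a zero of $X^k$, so $X^k\le C_0\theta\delta$ on it by Lemma 1(b). Since $V\ge0$ on its boundary and $G\ge-K\gamma$, (4) gives $V\ge-C\theta\delta$ on it. Hence $e\le0$ on all such cells if $C_1$ is large.

At any other node off $S$, either $\hat W=0$ or the node lies in a small cell with $\sigma r^2\ge1$. In the latter case $\hat W\le K\gamma\le K\sigma\theta\delta$. In both cases $(\sigma+\mathcal A)e\le0$, because $(\sigma+\mathcal A)\mathbf 1\ge\sigma$.

At a node of $S$ with $e>0$ we have $X^k>0$, so $\hat W=0$ and again $(\sigma+\mathcal A)e\le0$. Thus $e\le0$ by (3). Take $\theta=1/(4C_1)$. $\square$

**Next, we solve the reduced problem at a cost nearly proportional to the size of the tiling.** Suppose the skeleton values $y$ are given. In a cell of side $r\ge2$ with interior $\mathcal I\times\mathcal J$, the linear part of (15) is a Sylvester equation

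$$A'Y+YB'=G',\qquad A'=A_{\mathcal I}+\sigma I,\quad B'=B_{\mathcal J}.$$

The boundary values enter only the first and last rows and columns of $G'$. If $G$ has rank at most $\rho'\ge1$ inside the cell, then $G'$ has rank at most $\rho'+4$.

With $\mathsf c_s(x)=(s-x)/(s+x)$, one Peaceman–Rachford step is

$$Y\leftarrow \mathsf c_s(A')\,Y\,\mathsf c_s(B')+2s(s+A')^{-1}G'(s+B')^{-1}. \tag{16}$$

It multiplies the error by $\mathsf c_s(A')$ on the left and by $\mathsf c_s(B')$ on the right. By (4), both spectra lie in $[cN^{-2},C]$. One cycle through the $O(L)$ powers of two covering this interval therefore reduces the $\pi$-norm of the error by a factor of at least 9.

Starting from zero, $O(E^2)$ steps give relative error $2^{-CE}$, for any prescribed $C$. Unrolling (16) gives the iterate in factored form, with rank $O(\rho'E^2)$, at a cost of $O(\rho'rE^2)$ in tridiagonal operations. This is factored ADI [5, 14].

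On the skeleton we use the bilinear hat functions

$$\psi_{l,p}(q)=\prod_{i=1,2}\big(1-2^{-l}|q_i-p_i|\big)_+,\qquad p\in2^l\mathbf Z^2,\quad0\le l\le l_* .$$

Here $l_*$ is the least $l\ge0$ with $2^l\ge N$ or $\sigma4^l\ge1$. There are at most $L$ levels, and $\psi_{l,p}$ has support $D(p,2^l-1)$. Retain the hats whose support lies in $\Omega$ and meets $S$. For a coefficient vector $\alpha$, write $\Theta\alpha=\sum\alpha_\psi\psi|_S$.

Since $\sigma4^l\le4$, each hat has $\mathcal E(\psi)\le C$. Bounded overlap within a level then gives

$$\mathcal E\Big(\sum\alpha_\psi\psi\Big)\le\beta|\alpha|^2,\qquad\beta=CL. \tag{17}$$

---

**Algorithm 2** Multilevel projection method for (15)

1. Set $y=0$ on $S$.
2. **for** $O(E^4)$ iterations **do**
3. &emsp;Extend $y$ to $\tilde V$ by (16) in every cell, and evaluate $\tilde g=\pi\big((\sigma+\mathcal A)\tilde V-G\big)$ on $S$.
4. &emsp;For each retained hat, set $\alpha_\psi=\max\big\{-L^{-1}\min_{S\cap\operatorname{supp}\psi}y,\ -(\Theta^\top\tilde g)_\psi/(2\beta)\big\}$.
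5. &emsp;Set $y\leftarrow y+\Theta\alpha$.
6. **end for**. Return $y$ and its extension by (16).

---

**Lemma 5.** *Let $G$ be any right-hand side with $\|G\|_{\max}\le CN^2$, given on $S$ and in factored form of rank at most $\rho'$ inside each cell. Let $\log(1/\eta)=O(E)$. Then Algorithm 2 solves (15) with $\pi$-norm error at most $\eta$ in $O(\rho'|\mathcal P|E^6)$ operations. The result has rank $O(\rho'E^2)$ inside each cell.*

*Proof.* The hats of one level sum to at most 1, so line 4 keeps $y\ge0$.

Let $H(y)$ be the minimum of $\frac12\mathcal E(V)-\langle G,V\rangle_\pi$ over all $V$ with $V|_S=y$. Its Hessian form $\|e\|_S^2$ is the least energy $\mathcal E(\hat e)$ of an extension $\hat e$ of $e$. Its gradient $g$ is the vector that line 3 would produce with exact cell solves.

Let $y^*$ minimize $H$ over $y\ge0$, and put $e=y^*-y$ and $\Delta=H(y)-H(y^*)$. Convexity and optimality give

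$$g^\top e\le-\Delta,\qquad \|e\|_S^2\le2\Delta .$$

We claim that $e=\Theta\alpha^*$ for some $\alpha^*$ with

$$\alpha^*_\psi\ge-\min_{S\cap\operatorname{supp}\psi}y,\qquad|\alpha^*|^2\le CL^2\Delta. \tag{18}$$

Following [15], let $v\ge0$ vanish outside $\Omega$, and define

$$v_{l,p}=\min_{\operatorname{supp}\psi_{l,p}}v,\qquad I_lv=\sum_pv_{l,p}\psi_{l,p},\qquad I_{l_*+1}v=0.$$

Then $v=\sum_l(I_lv-I_{l+1}v)$. For $l<l_*$, the coefficient of $\psi_{l,p}$ in the $l$th term is

$$\sum_{p'}\psi_{l+1,p'}(p)\,(v_{l,p}-v_{l+1,p'}).$$

If $\psi_{l+1,p'}(p)>0$, then $\operatorname{supp}\psi_{l,p}\subset\operatorname{supp}\psi_{l+1,p'}\subset D(p,3\cdot2^l)$. So this coefficient lies in $[0,v_{l,p}]$ and is at most the oscillation of $v$ on $D(p,3\cdot2^l)$. By (F3), the squares of all these coefficients sum to at most $CL^2\mathcal E(v)$.

The top coefficients $v_{l_*,p}$ vanish if $2^{l_*}\ge N$. Otherwise their squares sum to at most $C4^{-l_*}\sum v^2\le C\sigma\sum v^2\le C\mathcal E(v)$. Hats whose support leaves $\Omega$ have coefficient zero.

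Apply this decomposition to the positive and negative parts of the least-energy extension $\hat e$. Subtract the two, and discard the hats that miss $S$. Since $\mathcal E(\hat e_+)+\mathcal E(\hat e_-)\le\mathcal E(\hat e)$ and $\hat e_-\le y$ on $S$, we obtain (18).

Line 4 minimizes $\tilde g^\top\Theta\alpha+\beta|\alpha|^2$ over a box that contains $t\alpha^*$ for $0\le t\le1/L$. Put $\xi=\Theta^\top(\tilde g-g)$. By (17) and Young's inequality,

$$H(y+\Theta\alpha)-H(y)\le\tilde g^\top\Theta\alpha+\beta|\alpha|^2+\frac{|\xi|^2}{2\beta}\le-t\Delta+2\beta t^2|\alpha^*|^2+\frac{|\xi|^2}\beta .$$

Taking $t=c/L^3$ gives

$$\Delta_{\rm new}\le(1-cL^{-3})\Delta+|\xi|^2/\beta.$$

Initially $\Delta\le CN^{O(1)}$. While $\Delta$ exceeds its initial value by at most 1, the data of the cell equations are polynomially bounded, so (16) achieves $|\xi|\le2^{-CE}$. By induction this holds throughout, and $\Delta\le c\eta^2/N^2$ after $O(L^3E)$ iterations. The error bound follows from (4).

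Every node lies in the support of at most $4L$ hats. Line 3 needs only the outer rows and columns of each cell solution. One iteration therefore costs $O(\rho'|\mathcal P|E^2)$. $\square$

The two algorithms are combined as follows.

---

**Algorithm 3** Block low-rank method for LMECP (1)

1. Set $\tilde X=0$ and $\delta=CN^2$.
2. **while** $\delta>\varepsilon$ **do**
3. &emsp;Construct $\mathcal P$ by Algorithm 1, with $\sigma=0$ and $k=1$.
4. &emsp;Solve (15) by Algorithm 2 with entrywise error at most $\delta/4$, and call the result $\tilde X$.
5. &emsp;Set $\delta\leftarrow\delta/2$.
6. **end while**

---

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 3 computes $\tilde X$ with $\|\tilde X-X\|_{\max}\le\varepsilon$, where $X$ solves (1), in $O(\rho\Lambda E^9)$ operations. The result is stored in $O(\rho\Lambda E^4)$ numbers, and any entry can be evaluated in $O(\rho E^2)$ operations.*

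*Proof.* By Lemma 4, each pass preserves the bound $\|\tilde X-X\|_{\max}\le\delta$. There are $O(E)$ passes. By (14) and Lemma 3, the squares examined in one pass have total size $O(\Lambda L^2)$.

A node is located among the cells or blocks in $O(L^2)$ operations by binary searches. A test in Algorithm 1 needs $O(r)$ entries of $\tilde X$, each costing $O(\rho E^2)$. These costs, and that of constructing $\mathcal P_0$ block by block, are dominated by the bound $O(\rho\Lambda L^2E^6)$ per pass from Lemma 5. The storage bound follows from the rank bound in that lemma. $\square$

**We next consider the time-dependent problem.** Repeating Algorithm 3 would let ranks and tilings grow at every step. To prevent this, we merge cells after a delay and project onto subspaces that do not depend on the computed values.

**Theorem 2.** *Under Assumptions 1 and 2, and for $0<\sigma\le1$, block low-rank approximations to all solutions $X^1,\dots,X^T$ of (2), with entrywise errors at most $\varepsilon$, can be computed deterministically in*

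$$O\big(\rho^2\Lambda(T+\sigma N^2)E^{12}\big)$$

*operations. Any entry can then be evaluated in $O(\rho E^2)$ operations.*

*Proof.* Replace $F$ by zero on negative blocks with $\gamma<\gamma_0:=c\varepsilon/N^2$. By (5), this changes the solutions by at most $\varepsilon/2$. Put

$$\delta_*=c_0\gamma_0,\qquad\eta=\delta_*/(16KNT).$$

We construct tilings $\mathcal Q_k$ and matrices $\tilde X^k$, of rank $O(\rho E^2)$ inside each cell of $\mathcal Q_k$, such that

$$\epsilon_k:=\|\tilde X^k-X^k\|_\pi\le2Nk\eta. \tag{19}$$

Since $\|\cdot\|_{\max}\le K\|\cdot\|_\pi$, this gives the stated accuracy. We start with $\mathcal Q_0=\mathcal P_0$ and $\tilde X^0=0$.

*One time step.* Run the passes of Algorithm 3 with the given $\sigma$ and $k$, for $\delta=2^J\delta_*,\dots,2\delta_*,\delta_*$. Here $J=O(E)$ is chosen so that $2^J\delta_*\ge CN^2$. In each pass use the common refinement of $\mathcal Q_{k-1}$ and the tiling from Algorithm 1. Use $\tilde X^{k-1}$ in place of $X^{k-1}$ in $G$, and solve to $\pi$-norm accuracy $\eta$. Then $\rho'=O(\rho E^2)$.

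The operator $\sigma+\mathcal A$ is strongly monotone with constant $\sigma$, and $G$ has changed by at most $\sigma\epsilon_{k-1}$ in the $\pi$-norm. So the solution of (15) changes by at most $\epsilon_{k-1}$. The entrywise error after a pass is thus at most $\delta/4+K(\epsilon_{k-1}+\eta)\le\delta/2$, as required for the next pass.

In the last pass no cell is small, so Lemma 4 shows that its output $\bar X^k$ satisfies

$$\|\bar X^k-X^k\|_\pi\le\epsilon_{k-1}+\eta. \tag{20}$$

Let $\mathcal T_k$ be the family of squares split by Algorithm 1 in that pass. Since $c_0\gamma r^2>2\delta_*$, we have $\mathcal T_k\subset\mathcal C_k$.

*Delayed merging.* Put $d(r)=\lceil C_2(1+\sigma r^2)E\rceil$, with $C_2$ large. Obtain $\mathcal Q_k$ from $\mathcal P_0$ by splitting a square of side $r$ exactly when it belongs to some $\mathcal T_i$ with $\max(0,k-d(r))<i\le k$. This defines a tiling because $d$ is nondecreasing.

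Suppose $Q$ is critical at $n_Q$ steps. These steps are consecutive, so $Q$ is split in at most $n_Q+d(r)$ of the tilings $\mathcal Q_k$, and in none if $n_Q=0$. This number is at most $CE(n_Q+\sigma r^2)$. The sum of $r^3$ over all dyadic subsquares of tiles of $\mathcal P_0$ is at most $CN^2|\mathcal P_0|$. Lemma 3 and (7) now give

$$\sum_k|\mathcal Q_k|\le C\Lambda E^3(T+\sigma N^2). \tag{21}$$

*Structure of the exact solution on a cell.* Let $Q\in\mathcal Q_k$ have side $r\ge2$. At each step $i$ of its window, $Q$ lies in a contact cell, a free cell or a nonnegative block. Hence $X^i=0$ on $Q$ or $W^i=0$ on $Q$. Let $k_0$ be the last step of the window at which $X^i=0$ on $Q$. If there is none, let $k_0=\max(0,k-d(r))$.

Scale rows and columns by $\mu^{1/2}$ and $\nu^{1/2}$. The interior submatrices $A_{\mathcal I},B_{\mathcal J}$ then become symmetric, and $\|\cdot\|_\pi$ becomes the Frobenius norm. For $k_0<i\le k$, the interior part $Y^i$ of $X^i$ satisfies

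$$(\sigma+\mathcal A_Q)Y^i=\sigma Y^{i-1}+G^i,\qquad G^i=UZ_i^\top+Z_i'U'^\top .$$

Here $U$ is an orthonormal basis for the span of the left factor of $F$ and the first and last unit vectors. The matrix $U'$ is an orthonormal basis for the span of those two unit vectors. The norms of $Z_i$ and $Z_i'$ are polynomially bounded in $N$. Solving the recursion gives

$$Y^k=(I+\mathcal A_Q/\sigma)^{-(k-k_0)}Y^{k_0}+\sum_{j=0}^{k-k_0-1}\int_0^\infty\frac{(\sigma t)^je^{-\sigma t}}{j!}\,e^{-tA_{\mathcal I}}G^{k-j}e^{-tB_{\mathcal J}}\,dt. \tag{22}$$

Either $Y^{k_0}=0$ or $k-k_0=d(r)$. By (4), the first term therefore has norm at most $\eta/2$ if $C_2$ is large. The scalar weights in the integrals are at most 1.

The matrix $\Gamma=\int_0^\infty e^{-tA_{\mathcal I}}UU^\top e^{-tA_{\mathcal I}}dt$ solves $A_{\mathcal I}\Gamma+\Gamma A_{\mathcal I}=UU^\top$. Approximate it by (16), with Frobenius error $\eta'=2^{-CE}$. Let $\Pi$ be the orthogonal projector onto the span of the left factor of the approximation $\tilde\Gamma$. Its rank is $O(\rho E^2)$, and

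$$\int_0^\infty\|(I-\Pi)e^{-tA_{\mathcal I}}U\|_F^2\,dt=\operatorname{Tr}\big((I-\Pi)(\Gamma-\tilde\Gamma)\big)\le N\eta' .$$

Construct $\Pi'$ in the same way from $B_{\mathcal J}$ and $U'$. Both semigroups have norm at most $e^{-ct/N^2}$, so Cauchy–Schwarz in (22) gives

$$\|(I-\Pi)Y^k(I-\Pi')\|_F\le\eta/2+CTN^{O(1)}\sqrt{\eta'}\le\eta. \tag{23}$$

*Compression.* Define $\tilde X^k$ by keeping the values of $\bar X^k$ on the skeleton of $\mathcal Q_k$ and replacing each interior part $Y$ by

$$Y-(I-\Pi)Y(I-\Pi')=\Pi Y+(I-\Pi)Y\Pi' .$$

The new rank is $O(\rho E^2)$, independently of $k$. The whole operation is an orthogonal projection for $\|\cdot\|_\pi$. There are at most $N^2$ cells, so (20) and (23) give $\epsilon_k\le\epsilon_{k-1}+\eta+N\eta$. This proves (19).

*Cost.* The size of the common refinement of two dyadic tilings is at most the sum of their sizes. By (14) and Lemma 5, the passes of step $k$ cost

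$$O\big(\rho E^9(\Lambda L+|\mathcal C_k|+|\mathcal Q_{k-1}|)\big).$$

Compression needs orthonormal bases for $\Pi$ and $\Pi'$, and their products with $\bar X^k$. Form these products cell by cell on the common refinement with $\mathcal Q_k$, where $\bar X^k$ has rank $O(\rho E^4)$, and treat skeleton entries individually. This costs $O(\rho^2E^6)$ per unit of size. Summing over $k$ with Lemma 3 and (21) completes the proof. $\square$

**We now verify Assumption 2 for piecewise analytic data.** Call $F$ *piecewise analytic* if $\|F\|_{\max}\le1$ and we are given the following, both of which may depend on $N$.

- A set $Z$ of nodes lying within distance $K$ of at most $K$ curves of length at most $KN$.
- A function $f$ on $[1,m]\times[1,n]$, evaluated at unit cost, with $F_{ij}=f(i,j)$. Its restriction to any rectangle with integer corners and no node of $Z$ extends holomorphically, with modulus at most $K$, to the complex $N/K$-neighbourhood of that rectangle.

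The entries on $Z$ are arbitrary, which allows for boundary data, jumps and kinks of the obstacle.

**Theorem 3.** *Let Assumption 1 hold and let $F$ be piecewise analytic. Then (1) can be solved to entrywise accuracy $\varepsilon$, in block low-rank form, in $O(NE^{C})$ operations. For $0<\sigma\le1$, all steps of (2) can be solved likewise in $O(N(T+\sigma N^2)E^{C})$ operations.*

*Proof.* Partition $\Omega$ by a quadtree into maximal squares that avoid $Z$ and have side at most $N/K$, and remaining single nodes. There are $O(N/\ell)$ squares of side $\ell$, so the total size is $O(NL)$.

On each square that is not a single node, replace $f$ by a tensor Chebyshev interpolant $\phi$ of total degree at most $q=O(E)$, with error at most $c\varepsilon/N^2$. By (5), the solutions change by at most $\varepsilon/2$.

Subdivide each square further. For a subsquare of side $r$ and centre $x_0$, write $\phi(x_0+r\xi)=\sum_\alpha\phi_\alpha\xi^\alpha$. Accept the subsquare if it is a single node or if

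$$\sum_{\alpha\ne0}|\alpha|\,|\phi_\alpha|\le|\phi_0|/2. \tag{24}$$

Otherwise split it. Under (24) we have $|\phi-\phi_0|\le|\phi_0|/2$ and $|\nabla\phi|\le|\phi_0|/(2r)$ on the subsquare. It is therefore a nonnegative or negative block, of rank at most $q+1$, and it contributes $O(r)$ to the length.

It remains to count the failures of (24) at side $r$ within a square of side $\ell$. We may assume $\phi\not\equiv0$. Fix $2q+1$ equally spaced unit vectors $v$. Call a real point $x$ *bad* if, for one of them, the polynomial $t\mapsto\phi(x+tv)$ has a complex zero with $|t|\le C_3qr$.

Apart from finitely many lines on which $\phi$ vanishes, a line in direction $v$ carries at most $q$ complex zeros. The bad points in the square therefore have area $O(q^3r\ell)$.

Suppose a subsquare contains a point $x$ that is not bad. Let $\phi^{[j]}$ be the homogeneous part of degree $j$ of $\phi(x+\cdot)$. Factoring along each direction gives

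$$|\phi^{[j]}(v)|\le|\phi(x)|(C_3r)^{-j}.$$

Expand $\phi^{[j]}(\xi)$ in the products $(\xi_1+\mathrm i\xi_2)^l(\xi_1-\mathrm i\xi_2)^{j-l}$. Its coefficients are discrete Fourier coefficients of the values $\phi^{[j]}(v)$, so they obey the same bound. For a large constant $C_3$, it follows that

$$|\phi(x+\xi)-\phi(x)|\le|\phi(x)|/10\qquad\text{for all complex }\xi\text{ with }|\xi|_\infty\le10r .$$

Cauchy's estimates at $x_0$ give $|\phi_\alpha|\le9^{-|\alpha|}|\phi(x)|/10$ for $\alpha\ne0$, while $|\phi_0|\ge0.9|\phi(x)|$. So (24) holds.

A failing subsquare thus consists of bad points, and there are $O(q^3\ell/r)$ of them. Summing over scales and squares gives Assumption 2, after scaling by a bounded factor, with $\rho=O(E)$ and $\Lambda=O(NE^5)$. The construction costs $O(NE^C)$. Theorems 1 and 2 now apply. $\square$

Three examples with $m=n$ and $A=B=\operatorname{tridiag}(-1,2,-1)$ show which features of these results are necessary.

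*The order $N$ is optimal for (1).* Let $F$ vanish outside one row with arbitrary entries in $\{0,1\}$. Then $X=\mathcal A^{-1}F$, and changing one entry of $F$ changes $X$ by at least $1/4$. For $\varepsilon<1/8$, all $n$ entries must be read.

*A single low-rank factorization does not suffice.* Let $X_{ij}=t(t+1)/2$ with $t=\max(i-j,0)$, and let $W_{ij}=2$ for $i<j$ and $W_{ij}=0$ otherwise. These solve (1) with $F=-2$ outside the last row and first column. So $F$ has rank at most 3 and entries $O(n^2)$. The third differences of consecutive rows of $X$ are $n-3$ distinct unit vectors. Hence $X$ has at least $n-3$ singular values that are at least $1/8$. Accuracy $cn^{-3}\|F\|_{\max}$ therefore requires rank at least $n-3$.

*Low rank of $F$ alone is unlikely to suffice.* Given vectors $x_i,y_j\in\{0,1\}^d$, put $Y_{ij}=x_i^\top y_j-\frac12$ and $F=AY+YB$, which has rank $O(d)$. Then $X-Y=\mathcal A^{-1}W\ge0$. The sum of its entries is zero if no pair $x_i,y_j$ is orthogonal, and is at least $1/2$ otherwise. A block low-rank approximation with error $1/(8n^2)$ therefore decides the orthogonal vectors problem, with extra work proportional to its storage plus $nd$. For $d=\lceil\log^2n\rceil$, computing it in time $O(n^{2-c})$ on a word RAM would refute the strong exponential time hypothesis [16].

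**Finally, we return to the applications.** Consider an American option on two independent Black–Scholes assets, with nonnegative interest rate, on a fixed rectangle in logarithmic prices. Take the payoff as boundary value. With mesh width $h$ and time step $\Delta t\ge h^2$, the discrete price minus the payoff satisfies (2) with $\sigma=h^2/\Delta t$. For a fixed maturity, $\sigma N^2=O(T)$.

For basket, spread, minimum and maximum payoffs, $F$ is piecewise analytic after scaling by a constant. The set $Z$ consists of the nodes within distance 3 of the kinks. Theorem 3 then represents all $mnT$ discrete prices, to accuracy $\varepsilon$, in $NT\log^{O(1)}(NT/\varepsilon)$ operations. Up to logarithms, this is the size of the space-time grid for a single asset. The stationary result applies in the same way to elastic-plastic torsion of a rectangular bar, the rectangular dam and the finite journal bearing.

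These are asymptotic bounds in exact arithmetic. We have not optimized the powers of the logarithm, and we report no numerical experiments. The proofs use the locality and separability of $\mathcal A$, so they do not cover mixed derivatives or the dense fractional matrices in the experiments of [17].
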